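\documentclass[10pt, twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Direct Proof of the Error Bound for\\
Biased Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When devices have different path losses, over-the-air (OTA) federated learning (FL) may weight their gradients unequally. Ul Abrar and Michelusi bounded the resulting optimality error by the sum of an initialization term, a bias term and a variance term. Their proof uses a coercivity lemma to track the distance to the minimizer of a reweighted objective, and then compares that minimizer with the true one. We give a shorter, self-contained proof by induction on the bound itself. It rests on one deterministic inequality, obtained by comparing two tangent planes on a sphere, which supplies both the base case and the induction step. It needs no coercivity lemma, second derivatives or auxiliary error sequence, and it keeps every constant and the whole stepsize range. The same argument sharpens the initialization term and covers projected updates.
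\end{abstract}

\section{Introduction}
In federated learning (FL), $N$ devices with local objectives $f_1,\dots,f_N$ work with a parameter server (PS) to find
\begin{equation}
\w^*=\arg\min_{\w\in\mathbb{R}^d}F(\w),\quad
F\triangleq\frac1N\sum_{m\in[N]}f_m. \tag{P}\label{P}
\end{equation}
With over-the-air (OTA) computation, the devices transmit their gradients simultaneously and the channel adds them. Giving all devices equal weight ties the received signal strength to the weakest link, while unequal weights bias the learned model. Ul Abrar and Michelusi \cite[Theorem~1]{source} quantified this trade-off for smooth, strongly convex objectives. Later work treats non-convex objectives \cite{nonconvex}, projected mini-batch updates and digital links \cite{journal}, and bias correction in mobile networks \cite{mobile}.

The delicate feature of the bound in \cite{source} is that it has the sharp linear rate of gradient descent (GD) for every stepsize up to the optimal one. In \cite{source}, this rate comes from a coercivity lemma \cite[Lemma~3.11]{bubeck}, itself a consequence of the Baillon--Haddad theorem \cite{BH}. Another standard route bounds the eigenvalues of a Hessian \cite{grazzi,larsson}. That route needs either twice differentiability, which \cite{source} does not assume, or an additional smoothing argument \cite[App.~D.2.4]{brox}.

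In this paper, we prove the theorem of \cite{source} directly from the assumptions. We show that one inequality, centered at $\w^*$, controls both the rate and the bias, and that the stated bound then reproduces itself from one round to the next. The complete proof is in the Appendix.

The tools have precedents. The contraction property of GD is classical. Our sphere argument for it is a geometric form of the four-inequality argument of Berger, Absil, Jungers and Nesterov \cite[Theorem~4.1]{berger}, whose optimized test points, in the Euclidean Lipschitz case, are antipodal points of our sphere; see also Wachsmuth and Wachsmuth \cite[Lemma~2.1]{WW}. Contractions are used to analyze noisy GD in \cite{mohammadi,larsson}. Recursions in which bias adds linearly and variance adds in squares were used for Langevin sampling by Dalalyan and Karagulyan \cite{DK}. Our contribution is the short proof built from these ideas, which invokes none of these results.

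\textit{Notation}: Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $[N]=\{1,\dots,N\}$. We write $\mathcal{CN}$ for the circularly-symmetric complex Gaussian law. The symbols of the model follow \cite{source}.

\section{System Model and over-the-air FL}
We recall the setting of \cite{source}. Training starts from a given $\w_0\in\mathbb{R}^d$. In round $t$, device $m$ receives the model $\w_t$ and computes $\g_{m,t}\triangleq\nabla f_m(\w_t)$.

\subsection{Transmission over the fading channel}
The channel of device $m$ is $h_{m,t}\sim\mathcal{CN}(0,\Lambda_m)$, and the receiver noise is $\mathbf z_t\sim\mathcal{CN}(\mathbf 0,N_0\mathbf I)$. All these variables are independent. Let $\gamma_m>0$ be the pre-scaler of device $m$, let $E_s$ be the energy budget per sample, and let $G_{\max}$ be the gradient bound of Assumption~3 below. The device sends $\chi_{m,t}\gamma_m\g_{m,t}/h_{m,t}$, where $\chi_{m,t}$ is the indicator of the event $|h_{m,t}|\ge\gamma_mG_{\max}/\sqrt{dE_s}$. Set
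\[
\alpha_m\triangleq\E[\gamma_m\chi_{m,t}]
=\gamma_m\exp\Big(-\frac{\gamma_m^2G_{\max}^2}{d\Lambda_mE_s}\Big).
\]
The PS divides the received sum by $\alpha\triangleq\sum_m\alpha_m$ and takes a step of size $\eta$:
\begin{equation}
\w_{t+1}=\w_t-\frac{\eta}{\alpha}
\Big(\sum_{m\in[N]}\gamma_m\chi_{m,t}\g_{m,t}+\mathbf n_t\Big).
\label{update}
\end{equation}
Since the model is real, we take $\mathbf n_t=\operatorname{Re}\mathbf z_t$. Apart from independence, we use only $\E[\mathbf n_t]=\mathbf 0$ and $\E\|\mathbf n_t\|^2\le dN_0$, so real noise of variance $N_0$ per coordinate is covered too.

\subsection{Biased updates}
The participation levels $p_m\triangleq\alpha_m/\alpha$ sum to one. Given $\w_t$, the mean of \eqref{update} is $T(\w_t)$, where
\begin{equation}
T(\w)\triangleq\w-\eta\nabla\tilde F(\w),\quad
\tilde F\triangleq\sum_{m\in[N]}p_mf_m.
\label{T}
\end{equation}
We denote the minimizer of $\tilde F$ by $\tilde\w$. In general it differs from the solution $\w^*$ of \eqref{P}.

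\section{Convergence Analysis}
Let $E_t\triangleq\|\w_t-\w^*\|^2$ and $\tilde E_0\triangleq\|\w_0-\tilde\w\|^2$. The quantity to be bounded is the optimality error $\sqrt{\E[E_t]}$.

\noindent\textbf{Assumption 1}. Each $f_m$ is $\mu_m$-strongly convex, with $\mu_m>0$, and has an $L_m$-Lipschitz gradient. We set $\tilde\mu\triangleq\sum_mp_m\mu_m$ and $\tilde L\triangleq\sum_mp_mL_m$.

\noindent\textbf{Assumption 2}. $\frac1N\sum_{m}\|\nabla f_m(\w^*)\|^2\le\kappa^2$, with $\kappa\ge0$.

\noindent\textbf{Assumption 3}. $\E\|\g_{m,t}\|^2\le G_{\max}^2$ for all $m$ and $t$.

Assumptions 1 and 2 are those of \cite{source}. Assumption 3 is weaker than the pathwise bound $\|\g_{m,t}\|\le G_{\max}$ imposed there. The proof uses Assumption 1 in the form
\begin{multline}
\frac{\tilde\mu}{2}\|\uu-\w\|^2\le
\tilde F(\uu)-\tilde F(\w)-\nabla\tilde F(\w)^T(\uu-\w)\\
\le\frac{\tilde L}{2}\|\uu-\w\|^2\quad\text{for all }\uu,\w.
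\label{quad}
\end{multline}
The lower bound is the definition of strong convexity. The upper bound holds because the middle expression equals $\int_0^1[\nabla\tilde F(\w+s(\uu-\w))-\nabla\tilde F(\w)]^T(\uu-\w)\,ds$, whose integrand is at most $s\tilde L\|\uu-\w\|^2$.

\subsection{Main Convergence Result}
Define the model bias and the variance by
\begin{align*}
b&\triangleq\frac{N\kappa}{\tilde\mu}\max_{m\in[N]}\Big|\frac1N-p_m\Big|,\\
\sigma^2&\triangleq
\underbrace{\sum_{m\in[N]}p_m^2G_{\max}^2\Big(\frac{\gamma_m}{\alpha_m}-1\Big)}_{\text{transmission variance}}
+\underbrace{\frac{dN_0}{\alpha^2}}_{\text{noise variance}}.
\end{align*}

\begin{theorem}[Ul Abrar and Michelusi \cite{source}]\label{thm}
Let Assumptions 1--3 hold and let $0\le\eta\le2/(\tilde\mu+\tilde L)$. Then, for every $t\ge0$,
\begin{equation}
\sqrt{\E[E_t]}\le R_t\triangleq
(1-\eta\tilde\mu)^t\sqrt{\tilde E_0}+b+\sqrt{\frac{\eta\sigma^2}{\tilde\mu}}.
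\label{UB}
\end{equation}
\end{theorem}
The Appendix contains the proof. With
\[
\rho\triangleq1-\eta\tilde\mu,\qquad v\triangleq\sqrt{\eta\sigma^2/\tilde\mu},
\]
the inequality behind it is
\begin{equation}
\|T(\w)-\w^*\|\le\rho\|\w-\w^*\|+(1-\rho)b\quad\text{for all }\w.
\label{key}
\end{equation}
Taking $\w=\tilde\w$ gives \eqref{UB} at $t=0$. Taking $\w=\w_t$ and adding the variance carries \eqref{UB} from $t$ to $t+1$.

For comparison, the argument of \cite{source}, traced back to \eqref{quad}, has the following steps:
\begin{enumerate}
\item prove that $\nabla\tilde F(\w)-\tilde\mu\w$ is co-coercive;
\item rearrange this into the coercivity lemma;
\item insert the lemma into an expanded square, and eliminate $\|\nabla\tilde F(\w_t)\|^2$ by using strong convexity again;
\item solve a recursion for $\E\|\w_t-\tilde\w\|^2$;
\item bound $\|\tilde\w-\w^*\|$ by a third use of strong convexity, and combine the two errors.
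\end{enumerate}
Here, the comparison of two tangent planes replaces steps 1--3, and the induction on \eqref{UB} replaces steps 4--5. Convexity and smoothness enter only once. Both proofs compute the variance, estimate $\nabla\tilde F(\w^*)$ by Cauchy--Schwarz, and apply Minkowski's inequality.

\subsection{Consequences of the proof}
The following observations are not needed for Theorem~\ref{thm}.

1) \underline{Smaller initialization term}: The induction step works with any $a\ge0$ in place of $\sqrt{\tilde E_0}$, and the base case needs only $\sqrt{E_0}\le a+b+v$. Hence
\[
\sqrt{\E[E_t]}\le\rho^t\max\big\{\sqrt{E_0}-b-v,\,0\big\}+b+v.
\]
This bound does not involve $\tilde\w$. It is at most $R_t$, because $\sqrt{E_0}\le\sqrt{\tilde E_0}+b$.

2) \underline{Projected updates}: Suppose that, as in \cite{journal}, each update is followed by projection onto a closed convex set $\mathcal W$ containing $\w^*$. Projection cannot increase the distance to $\w^*$, so the recursion \eqref{rec} and Theorem~\ref{thm} remain true. The point $\tilde\w$ need not lie in $\mathcal W$.

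3) \underline{The gradient bound}: Uniformly bounded gradients are known to conflict with strong convexity \cite{nguyen,journal}. Indeed, if $\eta N_0>0$, then $\w_1$ in \eqref{update} has unbounded support, and so does $\g_{m,1}$. This is why we state Assumption 3 in mean square. In that form it holds whenever $\eta$ is admissible and
\begin{equation}
\|\nabla f_m(\w^*)\|+L_mR_0\le G_{\max}\quad\text{for all }m.
\label{suff}
\end{equation}
To see this, note that the step from $t$ to $t+1$ uses Assumption~3 only in round $t$. There it follows from the induction hypothesis, since $\sqrt{\E\|\g_{m,t}\|^2}\le\|\nabla f_m(\w^*)\|+L_mR_t$ and $R_t\le R_0$.

Condition \eqref{suff} can be met for any objectives satisfying Assumptions 1--2. Fix the products $\gamma_mG_{\max}$, which determine $p_m$, $b$ and $\tilde E_0$. Then take $G_{\max}$ large, and finally $\eta>0$ small.

\section{Conclusion}
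We have proved the optimality error bound of \cite{source}, with its original constants and stepsize range, from one deterministic inequality and a direct induction. Working at the true minimizer throughout also gives a bound that is free of the biased minimizer and applies to projected updates.

\appendix
\textit{Proof of Theorem~\ref{thm}.} Since $\tilde\mu\le\tilde L$, the stepsize condition gives $0\le\rho\le1$ and $1-\eta\tilde L\ge-\rho$.

\smallskip
\textit{Inequality \eqref{key}.} The map $T$ is the gradient of $\Phi\triangleq\frac12\|\cdot\|^2-\eta\tilde F$. Let $\ell_{\w}(\uu)\triangleq\Phi(\w)+T(\w)^T(\uu-\w)$ be the tangent plane of $\Phi$ at $\w$. By \eqref{quad}, $\Phi(\uu)-\ell_{\w}(\uu)$ lies between $\frac{1-\eta\tilde L}{2}\|\uu-\w\|^2$ and $\frac{\rho}{2}\|\uu-\w\|^2$, so
\[
|\Phi(\uu)-\ell_{\w}(\uu)|\le\tfrac\rho2\|\uu-\w\|^2
\quad\text{for all }\uu,\w.
\]
Put $D\triangleq\|\w-\w^*\|$, and let $\uu$ range over the sphere that has the segment $[\w,\w^*]$ as a diameter. Then $\uu-\w$ and $\uu-\w^*$ are orthogonal, so
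\[
|\ell_{\w}(\uu)-\ell_{\w^*}(\uu)|
\le\tfrac\rho2\big(\|\uu-\w\|^2+\|\uu-\w^*\|^2\big)=\tfrac\rho2D^2.
\]
The function $\ell_{\w}-\ell_{\w^*}$ is affine with gradient $T(\w)-T(\w^*)$, so its maximum and minimum on this sphere differ by $D\|T(\w)-T(\w^*)\|$. This difference is at most $\rho D^2$. Hence
\[
\|T(\w)-T(\w^*)\|\le\rho D,
\]
which is also true when $D=0$. Next, $\sum_m\nabla f_m(\w^*)=\mathbf 0$, and $\sum_m\|\nabla f_m(\w^*)\|\le N\kappa$ by Assumption 2 and Cauchy--Schwarz. Therefore
\[
\|T(\w^*)-\w^*\|
=\eta\Big\|\sum_{m}\big(p_m-\tfrac1N\big)\nabla f_m(\w^*)\Big\|
\le\eta\tilde\mu b.
\]
As $\eta\tilde\mu=1-\rho$, the last two displays give \eqref{key}.

\smallskip
\textit{Base case.} Since $T(\tilde\w)=\tilde\w$, inequality \eqref{key} for any admissible $\eta>0$ gives $\|\tilde\w-\w^*\|\le b$, a statement that does not involve $\eta$. Thus $\sqrt{E_0}\le\sqrt{\tilde E_0}+b\le R_0$.

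\smallskip
\textit{Induction step.} Assume $\sqrt{\E[E_t]}\le R_t$. By \eqref{update} and \eqref{T},
\[
\w_{t+1}=T(\w_t)-\frac\eta\alpha
\Big(\sum_{m}(\gamma_m\chi_{m,t}-\alpha_m)\g_{m,t}+\mathbf n_t\Big).
\]
Given $\w_t$, the $N+1$ summands in parentheses are independent and have mean zero. Also, $\gamma_m\chi_{m,t}$ has variance $\alpha_m(\gamma_m-\alpha_m)=\alpha^2p_m^2(\gamma_m/\alpha_m-1)$. Assumption 3 therefore gives
\begin{equation}
\E[E_{t+1}]\le\E\|T(\w_t)-\w^*\|^2+\eta^2\sigma^2.
\label{rec}
\end{equation}
The last term equals $(1-\rho)v^2$. By \eqref{key} and Minkowski's inequality, the first term is at most $S^2$, where
\[
S\triangleq\rho R_t+(1-\rho)b=R_{t+1}-(1-\rho)v.
\]
Both $S$ and $v$ lie in $[0,R_{t+1}]$, so
\begin{align*}
\E[E_{t+1}]&\le S^2+(1-\rho)v^2\\
&\le R_{t+1}\big(S+(1-\rho)v\big)=R_{t+1}^2.
\end{align*}
This is \eqref{UB} at $t+1$. \hfill$\blacksquare$

\end{document}
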